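# Performance Limits of Passivity-Based Distributed Optimization with the Minimal Number of Local Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the passivity-based framework of Jane-Soneira, Muller, Strehle and Hohmann, $N$ optimizing agents are coupled by at least $N-1$ controllers with integral action. Only this minimal number admits an equilibrium under arbitrary constant link errors. We study how well $N-1$ controllers can perform if the network has bounded degree and each controller serves agents within a bounded distance. Controllers that join two agents amplify link errors by $\Omega(\sqrt N)$ in the Euclidean norm. We construct controllers that join at most three agents and, for smooth, strongly convex, unconstrained problems, achieve an error gain and a convergence time of $O(\lambda^{-1/2}+D)$. Here, $\lambda$ is the algebraic connectivity and $D$ is at most the diameter. Conversely, for all agent dynamics and all controllers with integral action, the error gain is $\Omega(\lambda^{-1/2}+\ell)$, where $\ell$ is a radius up to which the network resembles a tree. For linear passive controllers and linear, strictly proper, output strictly passive agents, the normalized convergence time is $\Omega(\ell)$. The bounds on the gain match on grids, planar graphs and random regular graphs. On the latter, the optimal gain and time are $\Theta(\log N)$, whereas one additional controller makes the error-free convergence time independent of $N$.

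**Index Terms:** Distributed optimization, passivity-based control, fundamental limitations, expander graphs

## I. Introduction

Integral action is the usual means by which continuous-time distributed optimization algorithms reach the exact optimizer. It was introduced to the field in [2], modified to exchange fewer variables in [3], and analyzed by passivity in [4]. Jane-Soneira, Muller, Strehle and Hohmann [1] turned these algorithms into a design framework, in which passive agents are connected to passive controllers through a communication matrix. Their framework has two features that motivate the present work. A controller may serve more than two agents, and $N$ agents need only $N-1$ controllers, which they show to be the least possible number.

The minimal number matters for more than economy. Additional controllers test linearly dependent conditions, so an arbitrarily small offset on a link can make their tasks contradictory and their states unbounded. On the other hand, $N-1$ conventional edge controllers form a spanning tree, in which one faulty link can displace a fixed fraction of all agents. It is therefore natural to ask whether the generalized controllers of [1] can combine the bounded states of a tree with the performance of the full network.

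Existing robustness results do not settle this question. Disturbance gains of given primal-dual dynamics are computed in [5], and the effect of measurement noise on distributed integral control over lattices is quantified in [6]. The algorithms in [7] recover from faults at the cost of unbounded internal states. The number $N-1$ also appears as the minimal lifting of resolvent splitting methods [8]. Without a restriction on this number, accelerated methods depend on the algebraic connectivity $\lambda$ through $\lambda^{-1/2}$ [9], which is the natural benchmark here.

In algebraic terms, we seek a well-conditioned basis of the zero-sum vectors whose elements are local in a given graph. The closest constructions come from spectral sparsification. A Laplacian can be approximated within a constant factor by $O(N)$ edges [10]. With $N-1+k$ edges, however, the best factor on expanders is $N/k$ up to logarithms [11], so this approach gives no polynomial improvement over trees when $k$ is bounded. Sparsified Cholesky factorization [12] does yield a sparse approximate factor with $N-1$ nonzero columns, but these may join distant nodes. To our knowledge, no construction with exactly $N-1$ local terms has been shown to improve on the order $\sqrt N$ for general expanders.

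Our lower bound draws on ideas from coarse geometry. Building on work of Higson [13], Willett and Yu [14] proved that the averaging projections of a sequence of expanders with growing girth do not arise from the coarse index map. Their argument lifts local operators to a covering tree and combines the trace of [15] with operator norm localization [16]. It is qualitative. We give a finite, quantitative version, extend it to closed-loop dynamics, and show that the resulting order is attained.

*Contributions:* Consider a network of bounded degree and controllers whose agents are at most $r$ hops apart. Let $\Gamma_r$ be the best gain from link errors to estimation errors with $N-1$ such controllers, as defined in Section II. We prove

$$
c\,(\lambda^{-1/2}+\ell)\;\le\;\Gamma_r\;\le\;C\,(\lambda^{-1/2}+D), \tag{1}
$$

where $\ell$ and $D$ are the radii of Definition 1.

- The lower bound holds for every fixed $r$, for nonlinear and heterogeneous dynamics, and also for the directed structures of [1]. For linear passive dynamics with strictly proper, output strictly passive agents, the normalized convergence time is at least of order $\ell$.
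- The upper bound holds for $r\ge110$ with at most three agents per controller. On expanders, an explicit design with $r=6$ attains the same order. For smooth, strongly convex, unconstrained problems, the dynamics of [1] realize the bound as both their error gain and their convergence time.
- On random regular graphs, generalized controllers therefore lower the gain from $\Omega(\sqrt N)$ to $\Theta(\log N)$, and no further. Passing from $N$ to $N-1$ controllers raises the optimal normalized convergence time, within the above linear class, from $O(1)$ to $\Theta(\log N)$.

The structures are designed centrally for a fixed network, and we have not optimized the constants.

Section II states the problem. Section III contains the lower bounds and Section IV the construction. Section V analyzes the closed loop, Section VI evaluates the bounds on specific networks, and Section VII concludes.

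*Notation:* All norms are Euclidean or induced by Euclidean norms. The vector of ones is $1$, and $R^+$ is the pseudoinverse of $R$. The Laplacian of a graph $\mathcal F$ is $L_{\mathcal F}$, and $\lambda(\mathcal F)$ is its second smallest eigenvalue. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the degree bound $\Delta$ and on $r$. They may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Network Parameters

The network is a connected simple graph $\mathcal G$ on $N\ge2$ agents whose degrees are at most $\Delta\ge2$. We write $\lambda=\lambda(\mathcal G)$.

**Definition 1.** The *median radius* $D$ is the least radius of a ball in $\mathcal G$ that contains more than $N/2$ agents. The *tree radius* $\ell$ is the largest integer for which there are a finite connected simple graph $\mathcal G'$ and a map $\phi$ from the agents to its nodes such that

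- $\phi$ does not increase distances,
- $\mathcal G'$ has no cycle of length at most $2\ell$,
- every ball of radius $\ell$ in $\mathcal G'$ contains the images of at most $N/2$ agents.

Clearly $\ell<D$. If $\mathcal G$ has girth $g$, the identity map gives $\ell\ge\min\{D,\lceil g/2\rceil\}-1$. Other maps allow us to contract a few short cycles. The diameter bound of [17] gives $D\le C\lambda^{-1/2}\log N$, so the two sides of (1) never differ by more than a logarithmic factor.

### B. Agents and Controllers

The agents seek the minimizer $\mathrm y^*\in\mathbb R^n$ of a sum of convex functions $f_i$. Following [1], agent $i$ is a time-invariant system with input $u_i$ and estimate $y_i$. Controller $k\in\{1,\dots,K\}$ is a time-invariant system with input $\zeta_k$ and output $d_k$. All controllers have *integral action*, meaning that they can rest at an equilibrium only if $\zeta_k=0$. We add link errors $e_{ik},e'_{ik}\in\mathbb R^n$ to the interconnection:

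$$
\zeta_k=\sum_i R_{ik}(y_i+e_{ik}),\qquad u_i=-\sum_k R_{ik}(d_k+e'_{ik}). \tag{2}
$$

Denote deviations from an equilibrium by a tilde. A system is equilibrium-independent passive (EIP) if every equilibrium has a storage function with $\dot S\le\tilde u^\top\tilde y$. It is OFEIP$(\rho)$ if $\dot S\le\tilde u^\top\tilde y-\rho\|\tilde y\|^2$. The design conditions of [1] ask for EIP controllers and for OFEIP agents whose equilibria satisfy $\bar u_i=\nabla f_i(\bar y_i)$. Their basic example is

$$
\begin{aligned}
\dot x_i&=-\alpha_i\nabla f_i(x_i)+\alpha_iu_i, & y_i&=x_i,\\
\dot z_k&=\beta_k\zeta_k, & d_k&=z_k+\beta_k\zeta_k .
\end{aligned} \tag{3}
$$

**Definition 2.** For a matrix $R\in\mathbb R^{N\times K}$, controller $k$ *serves* agent $i$ if $R_{ik}\ne0$. The matrix has *range* $r$ if any two agents served by one controller are at most $r$ hops apart. Its *load* $\Lambda$ is the largest number of controllers serving one agent. It is a *communication structure* if $\ker R^\top=\operatorname{span}\{1\}$ and its columns have unit norm. In this case, we set

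$$
\sigma(R)=\min_{y\perp1,\ \|y\|=1}\|R^\top y\|,\qquad \Gamma(R)=1/\sigma(R).
$$

The normalization is no restriction. A factor in a column can be moved to the input and output of the controller, which preserves passivity and integral action. Taking the trace of $RR^\top$ gives $\sigma^2\le K/(N-1)$, and the Cauchy–Schwarz inequality gives $\|R\|^2\le\Lambda$.

### C. Problem Formulation and Main Idea

The following observation explains the roles of $K$ and $\Gamma(R)$.

**Proposition 3.** Let $R$ be a communication structure. Suppose that the closed loop has an equilibrium for $e'=0$ and every sufficiently small constant $e$. Then $K=N-1$. Moreover, there are arbitrarily small constant $e\neq0$ for which every equilibrium satisfies

$$
\|\bar y-1\otimes \mathrm y^*\|\ge\Gamma(R)\,\|e\|.
$$

*Proof.* Fix a unit vector $\nu\in\mathbb R^n$. For $\epsilon\in\mathbb R^K$, let $e_{ik}=R_{ik}\epsilon_k\nu$, so that $\|e\|=\|\epsilon\|$. At an equilibrium, integral action forces $R^\top\hat y=-\epsilon$, where $\hat y_i=\nu^\top(\bar y_i-\mathrm y^*)$. Hence $R^\top$ is surjective and $K=N-1$. Choosing $\epsilon$ with $\|R\epsilon\|=\sigma\|\epsilon\|$ gives $\|\epsilon\|^2=|\hat y^\top R\epsilon|\le\sigma\|\epsilon\|\|\hat y\|$. ∎

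The proof uses neither the agent dynamics nor the second equation in (2). It therefore also covers directed structures, in which a different matrix returns the controller outputs. For (3) with $K>N-1$, the failure is a drift: if $0\neq\epsilon\in\ker R$, then $\sum_k\epsilon_k\nu^\top z_k/\beta_k$ grows at the constant rate $\|\epsilon\|^2$.

Our problem is thus to determine $\Gamma_r$, the infimum of $\Gamma(R)$ over all communication structures of range $r$ with $K=N-1$.

*Main idea:* With fewer controllers than agents, some direction escapes the controllers. On the finite network, this is the harmless consensus direction. The same count also holds on the infinite covering tree. There, an escaping direction can be cut to a ball of radius $\ell$ at a cost of order $1/\ell$, and it then becomes a disagreement that the actual controllers hardly detect. For the construction, we use the differences between nearby estimates as auxiliary variables. They first yield a well-conditioned structure with $N$ controllers. Its single redundancy is then passed to a weighted tree, which needs one controller fewer than it has nodes.

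## III. Lower Bounds for Local Controllers

### A. Spectral Bound and Pairwise Controllers

We begin with the elementary restrictions.

**Proposition 4.** Let $R$ be a communication structure of range $r$ with $K\le N$. Then $\Lambda\le\Delta^{r+1}$ and $\Gamma(R)\ge c\lambda^{-1/2}$. If $K=N-1$ and every controller serves two agents, then $\Gamma(R)\ge\sqrt{(N-1)/\Lambda}$.

*Proof.* The columns serving agent $i$ are zero-sum vectors supported in the ball of radius $r$ around $i$. They satisfy at most one linear relation, since $R$ has rank $N-1$. Their number is thus at most the size of the ball, which is at most $\Delta^{r+1}$.

Let $i_k$ be an agent served by $k$. Then $(R^\top y)_k^2\le\sum_i(y_i-y_{i_k})^2$, where $i$ runs over the agents served by $k$. Expand each difference along a shortest path. Every edge occurs in at most $C$ of these paths, so $\|R^\top y\|^2\le Cy^\top L_{\mathcal G}y$ and $\sigma^2\le C\lambda$.

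In the last case, the controllers are the edges of a tree of degree at most $\Lambda$. The largest branch at a centroid contains between $(N-1)/\Lambda$ and $N/2$ agents. Its indicator vector $y$ has $\|R^\top y\|^2=1/2$, and its squared distance from $\operatorname{span}\{1\}$ is at least $(N-1)/(2\Lambda)$. ∎

### B. Lower Bound on the Error Gain

The next proposition is the source of the term $\ell$. It does not require the columns to sum to zero, which will be important in Section III-C.

**Proposition 5.** Let $\ell\ge2r+2$. Let $B\in\mathbb R^{N\times K}$ with $1\le K<N$ have range $r$, load $\Lambda$, and nonzero columns of norm at most one. Then there is a vector $y\ne0$ with at most $N/2$ nonzero entries such that

$$
\|B^\top y\|\le\frac{\pi r\sqrt\Lambda}{\ell-2r}\,\|y\|. \tag{4}
$$

*Proof.* Take $\mathcal G'$ and $\phi$ from Definition 1. For each controller $k$, let $\phi(k)$ be the image of one of its agents. The universal cover $\mathcal T$ of $\mathcal G'$ is a tree in which distinct lifts of one node are more than $2\ell$ apart.

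A lifted agent is a pair $(i,a)$, where $a$ is a lift of $\phi(i)$. Lifted controllers $(k,b)$ are defined likewise. Set $\mathbf B_{(i,a),(k,b)}=B_{ik}$ if $a$ and $b$ are at most $r$ apart, and set this entry to zero otherwise. Whenever $B_{ik}\ne0$, each lift of $i$ is joined to exactly one lift of $k$, and conversely. The rows and columns of $\mathbf B$ thus have the same nonzero entries as those of $B$. In particular, $\|\mathbf B\|^2\le\Lambda$ on square-summable vectors.

*Step 1: Counting.* For a matrix that is invariant under the deck transformations, let $\operatorname{Tr}$ denote the sum of its diagonal entries over one lift of each index. For invariant matrices with finitely many nonzero entries in each row and column, $\operatorname{Tr}(XY)=\operatorname{Tr}(YX)$. Indeed, both sides are finite sums over the deck group, and inversion in the group turns one into the other. The binomial theorem therefore gives, for every integer $j\ge1$,

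$$
\operatorname{Tr}\big(I-\mathbf B\mathbf B^\top/\Lambda\big)^j-\operatorname{Tr}\big(I-\mathbf B^\top\mathbf B/\Lambda\big)^j=N-K\ge1 .
$$

Both matrices in parentheses are positive semidefinite contractions. Hence $N\|I-\mathbf B\mathbf B^\top/\Lambda\|^j\ge1$ for all $j$, so this norm equals one. For every $\varepsilon>0$, there is consequently a unit vector $\xi$ with $\|\mathbf B^\top\xi\|\le\varepsilon$.

*Step 2: Localization.* Root $\mathcal T$ and let $|a|$ be the depth of $a$. Put $q=\ell-2r$. Define $\omega(j)=\sqrt{2/q}\,\sin(\pi j/q)$ for integers $0\le j\le q$, and $\omega(j)=0$ otherwise. Then $\|\omega\|=1$ and

$$
\|\omega(\cdot+1)-\omega\|=2\sin\frac{\pi}{2q}\le\frac\pi q .
$$

For $t\in\mathbb Z$, let $\xi^t_{(i,a)}=\omega(|a|-t)\,\xi_{(i,a)}$, so that $\sum_t\|\xi^t\|^2=1$. We have

$$
(\mathbf B^\top\xi^t)_{(k,b)}=\omega(|b|-t)(\mathbf B^\top\xi)_{(k,b)}+\sum_{(i,a)}B_{ik}\big[\omega(|a|-t)-\omega(|b|-t)\big]\xi_{(i,a)},
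$$

where the sum runs over the lifted agents served by $(k,b)$. By Cauchy–Schwarz, the squares of the last sum add up over $t$ to at most $(\pi r/q)^2\sum_{(i,a)}\xi_{(i,a)}^2$. Each lifted agent is served at most $\Lambda$ times, so

$$
\Big(\sum_t\|\mathbf B^\top\xi^t\|^2\Big)^{1/2}\le\varepsilon+\frac{\pi r\sqrt\Lambda}{q}=:\varepsilon'.
$$

The vector $\xi^t$ is supported at depths strictly between $t$ and $t+q$. Split it into pieces according to the ancestor at depth $\max\{t-r,0\}$. Different pieces are more than $2r$ apart, so no lifted controller sees two of them. Both $\|\xi^t\|^2$ and $\|\mathbf B^\top\xi^t\|^2$ are therefore sums over the pieces. It follows that some nonzero piece $\xi'$ of some $\xi^t$ satisfies $\|\mathbf B^\top\xi'\|\le\varepsilon'\|\xi'\|$.

*Step 3: Projection.* Both $\xi'$ and $\mathbf B^\top\xi'$ are supported within distance $q+2r=\ell$ of the common ancestor. Let $y_i=\sum_a\xi'_{(i,a)}$. Then $(B^\top y)_k=\sum_b(\mathbf B^\top\xi')_{(k,b)}$. Each of these sums has at most one nonzero term, which gives $\|y\|=\|\xi'\|$ and $\|B^\top y\|\le\varepsilon'\|y\|$. The support of $y$ is mapped by $\phi$ into a ball of radius $\ell$, and thus contains at most $N/2$ agents. Finally, normalize $y$, let $\varepsilon\to0$, and use compactness. ∎

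A vector with at most $N/2$ nonzero entries satisfies $(1^\top y)^2\le N\|y\|^2/2$, and hence

$$
\operatorname{dist}(y,\operatorname{span}\{1\})\ge\|y\|/\sqrt2 . \tag{5}
$$

**Theorem 6.** Every communication structure of range $r$ with $K=N-1$ satisfies $\Gamma(R)\ge c(\lambda^{-1/2}+\ell)$. If $\ell\ge2r+2$, then explicitly

$$
\Gamma(R)\ge\frac{\ell-2r}{\pi r\sqrt{2\Lambda}} .
$$

*Proof.* The explicit bound follows from (4) with $B=R$ and from (5). For smaller $\ell$, use $\Gamma(R)\ge1$. Proposition 4 bounds $\Lambda$ and supplies the term $\lambda^{-1/2}$. ∎

### C. Lower Bound on the Convergence Time

Theorem 6 leaves open whether heterogeneous gains or dynamics of higher order could at least speed up convergence. We address this for $n=1$ and $f_i(y)=y^2/2$, without link errors. Consider linear subsystems of arbitrary, possibly different orders,

$$
\begin{aligned}
\dot x_i&=A_ix_i+b_iu_i, & y_i&=c_i^\top x_i,\\
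\dot z_k&=F_kz_k+g_k\zeta_k, & d_k&=l_k^\top z_k+\delta_k\zeta_k .
\end{aligned} \tag{6}
$$

We assume positive definite quadratic storage functions and choose coordinates in which they are $\|x_i\|^2/2$ and $\|z_k\|^2/2$. Let $\dot X=AX$ be the closed loop. Since any flow can be accelerated by rescaling time, we measure a duration $\tau$ by the *normalized time* $\tau\|A\|$.

**Theorem 7.** Let $\ell\ge2r+2$, and let $R$ be a communication structure of range $r$ with $K=N-1$. Let the agents (6) be OFEIP$(\rho)$ with $\rho>0$ and satisfy $\bar u_i=\bar y_i$ at all their equilibria. Let the controllers (6) be EIP and have integral action. If $\tau>0$ and $\|e^{A\tau}\|\le1/2$, then

$$
\tau\|A\|\ge\frac{\ell-2r}{2\pi r\sqrt{2\Lambda}\,\big(1+\sqrt2/\rho\big)} .
$$

*Proof.* The dissipation inequality of an agent is affine in $u_i$, which forces $c_i=b_i$. That of a controller gives $\delta_k\ge0$, and integral action gives $g_k\ne0$. Write $y=G^\top X$. Summing all dissipation inequalities yields

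$$
X^\top AX\le-\rho\|G^\top X\|^2 . \tag{7}
$$

Thus $\|e^{At}\|\le2^{-\lfloor t/\tau\rfloor}$, and integration gives $a:=\|A^{-1}\|\le2\tau$. Inserting $X=A^{-1}w$ and $X=A^{-\top}w$ in (7), we obtain

$$
\|G^\top A^{-1}\|\le\sqrt{a/\rho},\qquad\|A^{-1}G\|\le\sqrt{a/\rho}. \tag{8}
$$

The equation $A_i\psi_i+b_i\bar u_i=0$ has a nonzero solution $(\psi_i,\bar u_i)$. If $\bar u_i$ were zero, the output would vanish too, and $\psi_i$ padded with zeros would lie in $\ker A$. We may thus take $\bar u_i=b_i^\top\psi_i=1$.

For $y\in\mathbb R^N$, let $X_y$ be the state with $x_i=\psi_iy_i$ and $z=0$. With $\zeta=R^\top y$ and $\delta=\operatorname{diag}\{\delta_k\}$, we have

$$
G^\top X_y=y,\qquad AX_y=-Gy+w, \tag{9}
$$

where $w$ has the agent part $-GR\delta\zeta$ and the controller parts $g_k\zeta_k$.

Every state with $z=0$ satisfies $X^\top AX\le-\|\delta^{1/2}R^\top G^\top X\|^2$. Hence $\|GR\delta^{1/2}\|^2\le\|A\|$. With $\theta_k=(\|A\|\delta_k+\|g_k\|^2)^{1/2}$, it follows that

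$$
\|w\|^2\le\sum_k\theta_k^2\zeta_k^2\le2\|A\|^2\|X_y\|^2 . \tag{10}
$$

Now define

$$
B_{ik}=\frac{\theta_kR_{ik}}{\sqrt2\,\|A\|\,\|\psi_i\|}.
$$

This matrix has the sparsity pattern of $R$. The vector with entries $\|\psi_i\|y_i$ has norm $\|X_y\|$, so the second inequality in (10) states that $\|B\|\le1$. Proposition 5 and the first inequality in (10) then provide a vector $y\ne0$ with at most $N/2$ nonzero entries and

$$
\|w\|\le\|A\|\,\frac{\pi r\sqrt{2\Lambda}}{\ell-2r}\,\|X_y\| . \tag{11}
$$

By (9), $X_y=-A^{-1}Gy+A^{-1}w$. The first summand is the equilibrium of the loop when constants $y_i$ are added to the agent inputs. By integral action, its output lies in $\operatorname{span}\{1\}$. Applying $G^\top$ and using (5) and (8) gives $\|y\|\le\sqrt{2a/\rho}\,\|w\|$. Therefore

$$
\|X_y\|\le\sqrt{a/\rho}\,\|y\|+a\|w\|\le a\big(1+\sqrt2/\rho\big)\|w\| .
$$

Together with (11) and $a\le2\tau$, this proves the claim. ∎

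## IV. Design of the Communication Structure

We now construct structures that attain the upper bound in (1). A column of $R$ is specified by the linear form in $y\in\mathbb R^N$ that the controller measures. The columns are normalized at the end.

### A. Clusters

**Proposition 8.** Let $s\ge2$ and $N>\Delta s$. The agents can be partitioned into at least two clusters, each of which has between $s$ and $\Delta s$ members and lies within distance $s-1$ of one of them, its center. Let $\mathcal F$ be the simple graph that joins adjacent clusters. Its degrees are at most $\Delta^2s$, and $\lambda(\mathcal F)\ge\lambda/\Delta^2$.

*Proof.* Root a spanning tree of $\mathcal G$. Repeatedly choose a deepest node whose remaining subtree has at least $s$ nodes, and remove this subtree as a cluster centered at that node. When fewer than $s$ nodes remain, add them to the last cluster, whose center they adjoin. Each cluster consists of its center and at most $\Delta$ branches with at most $s-1$ nodes each. This gives the bounds on size and radius, and at most $\Delta^2s$ edges leave a cluster.

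Extend a vector $p\perp1$ on the clusters to a vector $y$ that is constant on each cluster. Then $y^\top L_{\mathcal G}y\le\Delta^2s\,p^\top L_{\mathcal F}p$, while the squared distance of $y$ from $\operatorname{span}\{1\}$ is at least $s\|p\|^2$. ∎

Fix $s=19$, assume $N>19\Delta$, and let $N'$ be the number of clusters. We use two subgraphs of $\mathcal F$.

The first is the spanning subgraph $\mathcal H$ from Proposition 15 in the Appendix. Each of its edges is owned by one endpoint, every cluster owns at most four edges, and $\mu:=\lambda(\mathcal H)^{1/2}$ satisfies $c\lambda^{1/2}\le\mu\le C$. Let $E$ be its node-edge incidence matrix.

The second is a tree. Take a ball of radius $D$ with more than $N/2$ agents, and let $o$ be the cluster containing its center. Let $\mathcal U$ be the set of clusters within distance $D$ of $o$ in $\mathcal F$. These clusters cover the ball, so

$$
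|\mathcal U|\ge\frac{N}{2\Delta s}\ge\frac{N'}{2\Delta}. \tag{12}
$$

Choose a shortest-path tree on $\mathcal U$ with root $o$. Each path from the root has at most $h=D+1$ nodes. For $a\in\mathcal U$, let $a^-$ be its parent and $t_a$ the number of nodes in its subtree.

### B. Controllers on the Core Agents

In each cluster $a$, we reserve distinct *core agents* for the following variables:

- the center, whose entry of $y$ is denoted by $p_a$;
- one agent for each edge $j$ owned by $a$, whose entry is written as $p_a+w_j$;
- one further agent if $a\in\mathcal U$, whose entry is written as $p_a+\xi_a$.

Set $\eta_a=\xi_a/\sqrt{t_a}$ for $a\in\mathcal U$, and $\eta_a=0$ otherwise. Consider the forms

$$
\begin{aligned}
\zeta^{(1)}&=E^\top p-\mu w,\\
\zeta^{(2)}&=Ew+h^{-1/2}\eta,\\
\zeta^{(3)}_a&=\sqrt{t_a}\,(\eta_a-\eta_{a^-})=\xi_a-\sqrt{t_a/t_{a^-}}\;\xi_{a^-},\qquad a\in\mathcal U\setminus\{o\}.
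\end{aligned} \tag{13}
$$

They vanish at consensus and have coefficients bounded by $C$. Their number is one less than the number of core agents. Weighting a shortest-path tree by subtree sizes is an idea that also appears in the design of fast Markov chains [18].

**Proposition 9.** Let $p\perp1$, and let $Q$ be the norm of the stacked vector (13). Then

$$
\|\eta\|\le C\sqrt h\,Q,\qquad\|\xi\|\le ChQ,\qquad\|p\|+\|w\|\le CQ/\mu .
$$

*Proof.* For $a\in\mathcal U$, let $\mathcal P_a$ be the set of nodes on the path from $o$ to $a$, and let $J_a$ be the sum of the squared increments of $\eta$ along this path. A node $b$ belongs to exactly $t_b$ of these paths. Hence $\sum_aJ_a=\|\zeta^{(3)}\|^2$ and $\sum_bt_b\le h|\mathcal U|$. For $b\in\mathcal P_a$, Cauchy–Schwarz gives $(\eta_b-\eta_o)^2\le hJ_a$. Therefore

$$
\sum_{a\in\mathcal U}(\eta_a-\eta_o)^2\le h\|\zeta^{(3)}\|^2,\qquad
\sum_{b\in\mathcal U}t_b(\eta_b-\eta_o)^2=\sum_{a\in\mathcal U}\sum_{b\in\mathcal P_a}(\eta_b-\eta_o)^2\le h^2\|\zeta^{(3)}\|^2 . \tag{14}
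$$

The root value is controlled by the redundancy $1^\top E=0$, which gives $\sum_a\eta_a=\sqrt h\,1^\top\zeta^{(2)}$. With (12) and the first part of (14),

$$
\sqrt{|\mathcal U|}\,|\eta_o|\le\sqrt h\,\big(\sqrt{2\Delta}\,\|\zeta^{(2)}\|+\|\zeta^{(3)}\|\big).
$$

Combining this with (14) and $\sum_bt_b\le h|\mathcal U|$ yields the bounds on $\eta$ and $\xi$. In particular, $\|Ew\|\le CQ$. Finally, $\|E^\top p\|\ge\mu\|p\|$ implies

$$
\|\zeta^{(1)}\|^2=\|E^\top p\|^2+\mu^2\|w\|^2-2\mu\,p^\top Ew\ \ge\ \tfrac12\mu^2\|p\|^2+\mu^2\|w\|^2-2\|Ew\|^2,
$$

which gives the last bound. ∎

The coupling strength $h^{-1/2}$ in (13) is what makes $h$ and $1/\mu$ enter as a sum rather than as a product.

### C. Controllers with Three Agents

It remains to shorten the forms and to include the other agents. We do so by merging variables in pairs, a standard device for linear systems (see, e.g., [19]).

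**Theorem 10.** Every connected network of degree at most $\Delta$ admits communication structures of range $110$, with at most three agents per controller, such that

1. $K=N-1$ and $\Gamma(R)\le C(\lambda^{-1/2}+D)$;
2. $K=N$ and $\Gamma(R)\le C\lambda^{-1/2}$.

*Proof.* If $N\le19\Delta$, use a spanning tree, and repeat one column for part 2. Otherwise, start from (13).

Suppose that a form has at least four nonzero coefficients. Two of them, $\gamma_i$ and $\gamma_j$, have the same sign. Take an unused agent $k$, replace $\gamma_iy_i+\gamma_jy_j$ by $(\gamma_i+\gamma_j)y_k$, and add the form

$$
y_k-\frac{\gamma_iy_i+\gamma_jy_j}{\gamma_i+\gamma_j}. \tag{15}
$$

This uses one agent, adds one form, and shortens the original form by one term. All forms still vanish at consensus. Repeat until no form has more than three terms.

There are enough agents for this. The forms $\zeta^{(1)}$ need none, and $\zeta^{(3)}_a$ needs at most one, taken from cluster $a$. The form $\zeta^{(2)}_a$ needs at most one for each edge owned by $a$ and two for each other incident edge. We take them from the owners of these edges, so each edge costs its owner at most three. Including its core agents, a cluster thus supplies at most $6+1+4\cdot3=19$ agents. Every agent $i$ that remains unused in cluster $a$ receives the form $y_i-p_a$.

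Let $\hat R$ be the resulting matrix. It has $N-1$ columns. The agents of each column belong to one cluster and its neighbors. They lie within $18+1+36=55$ hops of that cluster's center, so the range is $110$.

Given $y$, subtract a multiple of $1$ so that $p\perp1$. Each form in (13) has at most $C$ terms and is a combination, with bounded coefficients, of the forms that replace it. Thus $Q\le C\|\hat R^\top y\|$. By (15), each non-core entry of $y$ is a convex combination of core entries plus a bounded combination of at most $C$ entries of $\hat R^\top y$. Each of these entries is used at most $C$ times. Proposition 9 now gives

$$
\|y\|\le C\big(\|p\|+\|w\|+\|\xi\|+\|\hat R^\top y\|\big)\le C(\lambda^{-1/2}+D)\,\|\hat R^\top y\| .
$$

Hence $\ker\hat R^\top=\operatorname{span}\{1\}$. The columns of $\hat R$ are nonzero and have norm at most $C$, so normalizing them preserves the estimate up to a constant. This proves part 1.

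For part 2, omit $\xi$, $\eta$ and $\zeta^{(3)}$. There are then as many forms as agents, and $\|Ew\|\le Q$ holds directly. The last step of Proposition 9 and the argument above apply unchanged. ∎

The subgraph $\mathcal H$ comes from an existence argument. If $\lambda$ is bounded away from zero, the following explicit design attains the same orders with a shorter range.

**Corollary 11.** Every connected network of degree at most $\Delta$ admits communication structures of range $6$ with $K=N-1$ and $\Gamma(R)\le C(\lambda^{-1}+D)$, and with $K=N$ and $\Gamma(R)\le C\lambda^{-1}$.

*Proof.* Networks with $N\le2\Delta$ are treated as before. Otherwise, use clusters with $s=2$. Omit $w$ and $\zeta^{(1)}$, set $\zeta^{(2)}=L_{\mathcal F}p+h^{-1/2}\eta$, keep $\zeta^{(3)}$, and give each non-core agent the form $y_i-p_a$. This gives $N-1$ forms. Centers of adjacent clusters are at most three hops apart, so the range is $6$.

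The bounds on $\eta$ and $\xi$ in Proposition 9 remain valid because $1^\top L_{\mathcal F}=0$. Consequently, $\|L_{\mathcal F}p\|\le CQ$ and $\|p\|\le CQ/\lambda$ for $p\perp1$. We conclude as in Theorem 10. For $K=N$, omit the tree. ∎

## V. Convergence Analysis

We next show that the dynamics (3) turn $\Gamma(R)$ into both a convergence time and a gain for time-varying errors. In particular, the bound of Proposition 3 is attained up to a constant.

**Theorem 12.** Let every $f_i$ be $m$-strongly convex with an $M$-Lipschitz gradient, and put $\kappa=m/(2+2M^2)$. Let $R$ be a communication structure, $\sigma=\sigma(R)$ and $\Gamma=\Gamma(R)$. Use (2) and (3) with $\alpha_i=\sigma$ and $\beta_k=1/\sigma$. Assume that either $K=N-1$ and the errors are measurable and bounded, or $K=N$ and the errors vanish. Then, for every initial state, there is an equilibrium $(1\otimes\mathrm y^*,\bar z)$ of the error-free loop such that $X=(x-1\otimes\mathrm y^*,\ \sigma(z-\bar z))$ satisfies

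$$
\|X(t)\|\le2e^{-\kappa t/(3\Gamma)}\|X(0)\|+\frac{7\sqrt\Lambda}{\kappa}\,\Gamma\,\sup_{t'\le t}\big(\|e(t')\|+\|e'(t')\|\big).
$$

The vector field of $X$ is Lipschitz with constant at most $\sqrt2M+\sqrt\Lambda+\Lambda$.

*Proof.* We suppress Kronecker products with $I_n$ and write $\nabla f$ for the stacked gradients. These sum to zero at the optimizer, so we can choose $\bar z$ with $R\bar z=-\nabla f(1\otimes\mathrm y^*)$ and $z(0)-\bar z\in\operatorname{im}R^\top$.

Write $X=(\tilde x,v)$ and $q=\nabla f(x)-\nabla f(1\otimes\mathrm y^*)$. With $\epsilon_k=\sum_iR_{ik}e_{ik}$ and $\epsilon'_i=\sum_kR_{ik}e'_{ik}$, the closed loop is

$$
\dot{\tilde x}=-\sigma q-Rv-RR^\top\tilde x-R\epsilon-\sigma\epsilon',\qquad\dot v=R^\top\tilde x+\epsilon .
$$

The Lipschitz bound follows from $\sigma\le\sqrt2$ and $\|R\|^2\le\Lambda$. In both cases of the theorem, $v$ stays in $\operatorname{im}R^\top$, and the error terms have a total norm of at most $2\sqrt\Lambda(\|e\|+\|e'\|)$.

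Consider

$$
V=\tfrac12\|X\|^2+\kappa\sigma\,v^\top R^+\tilde x=\tfrac12X^\top PX .
$$

Since $\|\sigma R^+\|=1$ and $\kappa\le1/4$, the eigenvalues of $P$ lie in $[3/4,5/4]$. Without errors,

$$
\begin{aligned}
\dot V&=-\sigma\tilde x^\top q-\|R^\top\tilde x\|^2+\kappa\sigma\big(\tilde x^\top RR^+\tilde x-\sigma v^\top R^+q-\|v\|^2-v^\top R^\top\tilde x\big)\\
&\le-\sigma m\|\tilde x\|^2-\|R^\top\tilde x\|^2+\kappa\sigma\big((1+M^2)\|\tilde x\|^2-\tfrac12\|v\|^2+\|R^\top\tilde x\|^2\big)\\
&\le-\tfrac12\kappa\sigma\|X\|^2 .
\end{aligned}
$$

Including the errors, $W=\sqrt{2V}$ therefore satisfies $\dot W\le-\tfrac25\kappa\sigma W+\sqrt{5\Lambda}\,(\|e\|+\|e'\|)$ almost everywhere. Integration and the bounds on $P$ complete the proof. ∎

For $f_i(y)=y^2/2$, this closed loop belongs to the class of Theorem 7 with $\rho=1$ when $K=N-1$, and its total storage is $\|X\|^2/(2\sigma)$. It thus achieves a normalized time $\tau\|A\|\le C\,\Gamma(R)$.

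## VI. Results for Specific Networks

Theorems 6 and 10 together prove (1). On many networks, the restriction to $N-1$ controllers costs only a constant factor.

**Corollary 13.** Fix $r\ge110$. Then $\Gamma_r=\Theta(\lambda^{-1/2})$ on connected planar graphs of bounded degree, and $\Gamma_r=\Theta(N^{1/\nu})$ on cubic grids of fixed dimension $\nu$.

*Proof.* By (1), it suffices to show $D=O(\lambda^{-1/2})$. On grids, both quantities are of order $N^{1/\nu}$.

By [20], every connected planar graph has a $1$-Lipschitz function $y$ whose mean absolute difference over pairs of nodes is at least an absolute constant times the mean distance. The mean distance is at least $D/2$. The squared distance of $y$ from $\operatorname{span}\{1\}$ is thus at least $cND^2$, while $y^\top L_{\mathcal G}y\le\Delta N/2$. Hence $\lambda\le C/D^2$. ∎

For $\nu\ge3$, this is already a polynomial improvement over pairwise controllers. On a typical network of fixed degree, the improvement is exponential, but the spectral benchmark is out of reach.

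**Corollary 14.** Fix $\Delta\ge3$, $r\ge6$ and $0<\rho\le1$. For a uniformly random $\Delta$-regular graph, the following statements hold with probability tending to one as $N\to\infty$.

1. $\Gamma_r=\Theta(\log N)$. For $r\ge110$, this order is attained with at most three agents per controller. With two agents per controller and $K=N-1$, the gain is $\Omega(\sqrt N)$.
2. The infimum of $\tau\|A\|$ over the closed loops of Theorem 7 is $\Theta(\log N)$.
3. With $K=N$ and no link errors, there is a structure of range $r$ for which the convergence rate in Theorem 12 is bounded below, and the Lipschitz constant is bounded above, independently of $N$.

*Proof.* With high probability, $\lambda\ge c$ [21], and therefore $D\le C\log N$. In view of the preceding results, it only remains to show $\ell\ge c\log N$.

Let $k=\lfloor\frac1{15}\log_{\Delta-1}N\rfloor$. By [22, Lemma 2.1], with high probability every ball of radius $3k$ contains at most one cycle. Call a cycle short if its length is at most $2k$. Distinct short cycles are then more than $2k$ apart. Contract each of them to a node, discarding loops and parallel edges, to obtain $\mathcal G'$ and $\phi$.

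A path or cycle of length at most $2k$ in $\mathcal G'$ contains at most one contracted node. Such a cycle without a contracted node would be an uncontracted short cycle of $\mathcal G$. With one contracted node, it would give two cycles of $\mathcal G$ in a ball of radius $2k$. Thus $\mathcal G'$ has no cycle of length at most $2k$.

Moreover, agents mapped into one ball of radius $k$ are at most $3k$ apart in $\mathcal G$. For large $N$, their number is at most $3(\Delta-1)^{3k}\le3N^{1/5}\le N/2$. Hence $\ell\ge k$. ∎

One might attribute this logarithm to the diameter. The following example shows that the diameter alone does not force it.

**Example 1.** Arrange the agents in levels $j=0,\dots,J$ of size $4^j$, and join them by a complete tree in which each inner node has four children. On each level $j\ge1$, add a graph of uniformly bounded degree with Laplacian $L_j$ and algebraic connectivity at least $\lambda_0>0$ [23]. Related hierarchies are used in coarse index theory [24]. Each agent $i$ on a level $j\geq1$ receives one controller with the form

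$$
\zeta_i=y_i-y_{i^-}+\frac2{\lambda_0}(L_jy^j)_i ,
$$

where $i^-$ is its parent and $y^j$ is the restriction of $y$ to level $j$. These are $N-1$ controllers of range two.

Write $y^j=a_j1+v^j$ with $v^j\perp1$, and let $v$ be the stacked vector of the $v^j$. Copying a vector from the parents to their children doubles its norm and preserves a zero mean. The part of $\zeta$ with zero mean on every level therefore has norm at least $3\|v\|-2\|v\|=\|v\|$. The remaining part has norm $\|b\|$, where $b_j=2^j(a_j-a_{j-1})$. Since

$$
2^j(a_J-a_j)=\sum_{l>j}2^{j-l}b_l,
$$

Young's convolution inequality gives $\sum_j4^j(a_J-a_j)^2\le\|b\|^2$. Thus $\|y-a_J1\|\le\|\zeta\|$, and normalization yields $\Gamma(R)=O(1)$.

By Proposition 4, these networks have $\lambda\ge c$, and so $D=\Theta(\log N)$, just as random regular graphs do. Consequently, $\ell$ cannot be replaced by $D$ in Theorem 6.

## VII. Conclusion

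We have bounded the performance that the framework of [1] can reach with its minimal number of local controllers on networks of bounded degree. Controllers with three agents remove the $\sqrt N$ barrier of spanning trees while keeping the states bounded under link errors. An obstruction of order $\ell$ remains, and no choice of dynamics within the framework removes it from the error gain. On random regular graphs, the resulting order $\log N$ is exact, both for the gain and for the normalized convergence time of the linear passive designs considered here.

For networks with $D\gg\lambda^{-1/2}+\ell$, our bounds leave a gap of at most a logarithmic factor. It is also open whether the structures can be maintained by local updates when agents join or leave.

## Appendix

### A. Properties of Real Stable Polynomials

A real polynomial is *real stable* if it has no zero whose coordinates all have positive imaginary parts. This property is preserved by $P(z)\mapsto P(-z)$. A real point $z$ is *above the roots* of $P$ if $P(z+w)>0$ for all $w\ge0$. At such points, let $\Phi^i_P=\partial_iP/P$. We use the following results of [25].

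**(P1)** For positive semidefinite matrices $A_j$ with $\sum_jA_j=I$, the polynomial $P_0(z)=\det(\sum_jz_jA_j)$ is real stable. The operators $1-\partial_j$ preserve real stability, and nonzero univariate restrictions obtained by fixing the other coordinates at real values are real-rooted [25, Prop. 3.6, Cor. 3.8, Prop. 3.9].

**(P2)** Above the roots of a real stable polynomial, each $\Phi^i_P$ is nonnegative, and it is nonincreasing and convex in every coordinate [25, Def. 5.4, Lemma 5.7].

**(P3)** Let $v_j$ be independent, finitely supported random vectors with $\mathbb Ev_jv_j^\top=A_j$ and $\sum_jA_j=I$. The expected characteristic polynomial of $\sum_jv_jv_j^\top$ is $\big[\prod_j(1-\partial_j)P_0\big](x1)$ [25, Th. 4.1, Lemma 5.2]. For some outcome, the smallest eigenvalue is at least the smallest root of this polynomial. The last statement is [25, Ths. 3.4 and 4.5] applied after the reflection $x\mapsto-x$.

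### B. Auxiliary Proof

The following selection result is a lower-barrier variant of the argument in [25].

**Proposition 15.** Let $\mathcal F$ be a connected simple graph with at least two nodes and degrees at most $\Delta'$. Each node can select at most four incident edges such that the subgraph $\mathcal H$ of selected edges satisfies $L_{\mathcal H}\succeq L_{\mathcal F}/(16\Delta')$.

*Proof.* We work on $1^\perp$. For an edge $e$, let $b_e$ be its incidence vector multiplied by $L_{\mathcal F}^{-1/2}$. Then $\sum_eb_eb_e^\top=I$, and $\|b_e\|^2$ is the effective resistance of $e$, which is at least $1/\Delta'$. By Kirchhoff's theorem, it is also the probability that $e$ belongs to a uniformly random spanning tree.

Fix a root. Every other node draws four independent edges, each distributed like its parent edge in the random tree. A drawn edge $e$ gives the vector $b_e/(2\|b_e\|)$. The resulting independent vectors $v_1,\dots,v_J$ have second moments $A_j$ with $\sum_jA_j=I$ and $\operatorname{tr}A_j=1/4$.

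Let $P_j=(1+\partial_j)P_{j-1}$. These polynomials are real stable by (P1) and reflection. Let $z^j$ have its first $j$ coordinates equal to $-1/8$ and the others equal to $3/8$. We show by induction that $z^j$ is above the roots of $P_j$ and that $\Phi^i_{P_j}(z^j)\le2/3$ for all $i$. This holds for $j=0$, since $\Phi^i_{P_0}(z^0)=\tfrac83\operatorname{tr}A_i$.

Now let $P=P_{j-1}$ and $w\ge0$. Restrict $P$ to the line through $z^{j-1}+w$ in coordinate direction $j$, and write the roots as displacements $-t_l<0$. By (P2), $\sum_l1/t_l\le2/3$, so every $t_l$ is at least $3/2$. Lowering coordinate $j$ by $1/2$ therefore keeps $P$ positive, and $z^j$ is above the roots of $P$. Taking $w=0$ also gives

$$
\Phi^j_P(z^j)=\sum_l\frac1{t_l-1/2}\le\frac32\sum_l\frac1{t_l}\le1 .
$$

Since $P_j=P(1+\Phi^j_P)$, the point $z^j$ is above the roots of $P_j$. Monotonicity and convexity yield

$$
\Phi^i_{P_j}(z^j)=\Phi^i_P(z^j)+\frac{\partial_j\Phi^i_P(z^j)}{1+\Phi^j_P(z^j)}\le\Phi^i_P(z^j)+\tfrac12\partial_j\Phi^i_P(z^j)\le\Phi^i_P(z^{j-1})\le\tfrac23,
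$$

which completes the induction.

By the homogeneity of $P_0$, the expected characteristic polynomial in (P3) equals $\pm P_J(-x1)$. It thus has no root $x\le1/8$, and some outcome satisfies $\sum_jv_jv_j^\top\succeq I/8$. Each edge is drawn at most eight times, so

$$
\tfrac18I\preceq\sum_jv_jv_j^\top\preceq2\Delta'\sum_{e\in\mathcal H}b_eb_e^\top .
$$

Multiplying by $L_{\mathcal F}^{1/2}$ from both sides proves the claim. ∎
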